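# WEAK LOWER SEMICONTINUITY OF SPLIT RESIDUALS AND A RIGIDITY THEOREM FOR METRIC PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal T$ be a nonzero bounded linear operator from a reflexive Banach space $E$ into a Hilbert space $H$. A recent convergence theorem for bilevel split variational inequalities requires the norm of $G=\mathcal T^*(I-S)\mathcal T$ to be weakly sequentially lower semicontinuous. We study this requirement when $S$ is the metric projection onto a closed convex set $Q$. It holds on $E$ for every $Q$ if and only if $\mathcal T$ is compact or $\mathcal T^*$ is a multiple of an isometry. For any other $\mathcal T$, it fails on an open dense subset of the space of bounded closed convex sets containing the origin, and we find the exact worst-case factor by which it can fail. Our main result concerns the opposite question. The requirement holds for every $E$ and $\mathcal T$ if and only if $Q$ is the sum of a ball of radius $r\ge0$ and a closed convex set whose projection is weakly sequentially continuous. A bounded $Q$ has this form exactly when it is the sum of a ball and a compact convex set.

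**Keywords and Phrases:** Split feasibility problem, split variational inequality, metric projection, weak lower semicontinuity, parallel body, Kantorovich inequality.

**2020 Mathematics Subject Classification:** 47H09, 47H05, 46C05, 52A07, 47J20.

## 1. Introduction

Let $E$ be a real reflexive Banach space, $H$ a real Hilbert space, $C\subset E$ a nonempty closed convex set, and $\mathcal T:E\to H$ a nonzero bounded linear operator. Given $S:H\to H$, the *Split Fixed Point Problem* (SFPP) asks for $x\in C$ with $\mathcal Tx\in\mathrm{Fix}(S)$. Its model case is the *Split Feasibility Problem* (SFP) of Censor and Elfving [4], where $S=P_Q$ is the metric projection onto a closed convex set $Q\subset H$. Byrne's CQ method [2] and its Banach space version [12] are driven by the residual
$$G=\mathcal T^*(I-S)\mathcal T:E\to E^*. \tag{1.1}$$

Methods for a pseudomonotone *Variational Inequality Problem* (VIP) usually need an extra hypothesis to identify weak cluster points. Vuong [13] assumed that the operator is weakly sequentially continuous. Later papers, for example Reich et al. [10], ask only that its norm be weakly sequentially lower semicontinuous.

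Ceng, ur Rehman, Ghosh, Yao and Zhao [3] joined these two lines of work. To solve a bilevel split VIP with a demimetric mapping $S$, they treat the split constraint as a second pseudomonotone VIP governed by (1.1). Accordingly, their condition (C3) includes the requirement
$$\|Gx\|\le\liminf_{n\to\infty}\|Gx_n\|\quad\text{whenever }\{x_n\}\subset C\text{ and }x_n\rightharpoonup x. \tag{W}$$
For a solvable SFP, all their other assumptions on $S$ and $G$ hold automatically (Lemma 2.1). It is therefore natural to ask which split feasibility problems satisfy (W).

Three sufficient conditions are immediate: $\mathcal T$ is compact; $P_Q$ is weakly sequentially continuous; or $\mathcal T=I$, in which case $\|Gx\|=\mathrm{dist}(x,Q)$. The second condition is restrictive. In infinite dimensions it fails even for a ball, as has been known since Zarantonello [14]; see also [1, Chapter 4]. We are not aware of any earlier necessary condition for (W) in the split setting.

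We characterize both the operators that work with every set and the sets that work with every operator. For $C=E$, the results are as follows.

(i) Condition (W) holds for every $Q$ if and only if $\mathcal T$ is compact or $\mathcal T^*$ is a multiple of an isometry. For noncompact $\mathcal T$, we find the least constant which, placed before the lower limit, makes (W) true for all $Q$. If moreover $E$ is a Hilbert space and $\mathcal T$ is onto with condition number $\chi$, this constant is $\frac12(\chi+\chi^{-1})$.

(ii) Outside the two cases in (i), the sets satisfying (W) are nowhere dense among the bounded closed convex sets containing $0$.

(iii) Condition (W) holds for every $E$ and $\mathcal T$ if and only if $Q=K+r\mathbb B$, where $\mathbb B$ is the closed unit ball, $r\ge0$, and $P_K$ is weakly sequentially continuous. For bounded $Q$, this means that $K$ is compact.

Statement (iii) is a rigidity theorem for metric projections. It says that if weak limits preserve the *direction* of $I-P_Q$ outside $Q$, then a ball summand accounts for the whole failure of weak continuity of $P_Q$.

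These results delimit a hypothesis of [3] and do not contradict the theorem stated there. Remark 3.1 shows how the one use of (W) for $G$ in [3] can be avoided.

Section 2 fixes notation and recalls known facts. Section 3 proves (i)–(iii), Section 4 treats concrete operators and sets, and Section 5 gives conclusions.

## 2. Preliminaries

For a nonempty closed convex set $Q\subset H$, write $d_Q$ for the distance to $Q$ and $\partial Q$ for its boundary in $H$. Put
$$R_Q=I-P_Q,\qquad \sigma_Q(v)=\sup_{q\in Q}\langle v,q\rangle .$$
The following facts are standard [1, 14]. A point $x\in Q$ equals $P_Qy$ if and only if
$$\langle y-x,q-x\rangle\le0\quad\forall q\in Q. \tag{2.1}$$
In particular, $P_Q(P_Qy+tR_Qy)=P_Qy$ for all $t\ge0$. Both $P_Q$ and $R_Q$ are firmly nonexpansive. The function $f=\frac12d_Q^2$ is convex with gradient $R_Q$, and
$$0\le f(z)-f(y)-\langle R_Qy,z-y\rangle\le\tfrac12\|z-y\|^2\quad\forall y,z\in H. \tag{2.2}$$

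If $K$ is nonempty, closed and convex and $r\ge0$, then so is $Q=K+r\mathbb B$. Moreover, $d_Q=(d_K-r)_+$ and
$$R_Qy=\Big(1-\frac r{d_K(y)}\Big)_+R_Ky\quad\forall y\notin K. \tag{2.3}$$

If $Q$ and $Q'$ are at Hausdorff distance $\eta$, then (2.1) gives $\langle R_Qy,P_{Q'}y-P_Qy\rangle\le\eta\,d_Q(y)$. Adding the symmetric inequality yields the familiar estimate
$$\|R_Qy-R_{Q'}y\|^2\le\eta\,\big(d_Q(y)+d_{Q'}(y)\big). \tag{2.4}$$

A mapping $S$ with $\mathrm{Fix}(S)\ne\emptyset$ is *$\tau$-demimetric*, where $\tau<1$, if
$$\langle u-Su,u-y\rangle\ge\tfrac{1-\tau}2\|u-Su\|^2\quad\forall u\in H,\ y\in\mathrm{Fix}(S).$$
For such a mapping and any $z$ with $\mathcal Tz\in\mathrm{Fix}(S)$, we have
$$\tfrac{1-\tau}2\|(I-S)\mathcal Tx\|^2\le\langle Gx,x-z\rangle\quad\forall x\in E. \tag{2.5}$$
As usual, $\mathrm{VI}(C,G)$ is the set of $x\in C$ such that $\langle Gx,z-x\rangle\ge0$ for all $z\in C$.

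**Lemma 2.1.** Let $S$ be firmly nonexpansive with $\mathrm{Fix}(S)\cap\mathcal T(C)\neq\emptyset$. Then $S$ is $(-1)$-demimetric, $I-S$ is demiclosed at zero, $G$ is monotone and Lipschitz continuous, and $\mathcal T\,\mathrm{VI}(C,G)\subset\mathrm{Fix}(S)$. Hence conditions (C1) and (C3) of [3] reduce to (W).

*Proof.* The first three assertions follow from the firm nonexpansiveness of $I-S$ and Browder's demiclosedness principle [1, Chapter 4]. The inclusion follows from (2.5) with $z\in C$. $\square$

**Lemma 2.2** (Kantorovich inequality, see [5]). Let $A$ be a bounded self-adjoint operator on $H$ whose spectrum has minimum $m>0$ and maximum $M$. Then
$$\sup_{\|v\|=1}\langle Av,v\rangle\langle A^{-1}v,v\rangle=\frac{(M+m)^2}{4Mm}.$$

When $m<M$, the supremum is approached by $(v_1+v_2)/\sqrt2$, where $v_1,v_2$ are unit vectors in spectral subspaces near $m$ and $M$.

## 3. Main results

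Throughout, $E$, $H$, $C$ and $\mathcal T$ are as in Section 1. We say that $\mathcal T$ is *compact on $C$* if it maps bounded subsets of $C$ to relatively compact sets. By reflexivity, this means that $\mathcal Tx_n\to\mathcal Tx$ whenever $x_n\rightharpoonup x$ in $C$.

Put $N(v)=\|\mathcal T^*v\|$. We use three constants, each taken to be $\infty$ when no finite value exists.

- The *defect* $\Lambda_C(\mathcal T,S)$ is the least $c\ge1$ such that $\|Gx\|\le c\liminf_n\|Gx_n\|$ whenever $x_n\rightharpoonup x$ in $C$. Thus (W) means that $\Lambda_C(\mathcal T,S)=1$.
- The *condition number* is $\chi(\mathcal T)=\sup_{\|v\|=1}N(v)\big/\inf_{\|v\|=1}N(v)$. It is finite exactly when $\mathcal T$ is onto. It equals $1$ exactly when $\mathcal T^*$ is a multiple of an isometry.
- The constant $\kappa(\mathcal T)$ is the least $c\ge1$ such that $N(v)\le cN(w)$ whenever $\langle v,w\rangle\ge\|v\|^2$.

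The first lemma explains the last definition.

**Lemma 3.1.** Suppose that $y_n\rightharpoonup y$ and $R_Qy_n\rightharpoonup w$, and put $v=R_Qy$. Then $y-w\in Q$ and $\langle v,w\rangle\ge\|v\|^2$.

*Proof.* The point $y-w$ is the weak limit of $P_Qy_n$, so it lies in $Q$. Apply (2.1) with $x=y-v$ and $q=y-w$. $\square$

**Lemma 3.2.** Write $\kappa=\kappa(\mathcal T)$ and $\chi=\chi(\mathcal T)$. Then:

(i) $\chi/2\le\kappa\le\chi$;

(ii) $\kappa=1$ if and only if $\chi=1$;

(iii) if $E$ is a Hilbert space and $\mathcal T$ is onto, then $\kappa=\frac12(\chi+\chi^{-1})$.

*Proof.* (i) The inequality $\langle v,w\rangle\ge\|v\|^2$ implies $\|v\|\le\|w\|$, so $\kappa\le\chi$. Now let $\kappa<\infty$ and let $u,w$ be unit vectors. The vectors $v_\pm=(w\pm u)/2$ satisfy $\langle v_\pm,w\rangle=\|v_\pm\|^2$. Hence $N(u)\le N(v_+)+N(v_-)\le2\kappa N(w)$.

(ii) By homogeneity, $\kappa$ is the least $c$ such that
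$$\langle v,w\rangle N(v)\le cN(w)\quad\text{for all }w\in H\text{ and all unit vectors }v. \tag{3.1}$$
Suppose that $\kappa=1$, and let $u,w$ be linearly independent unit vectors at angle $\theta$. Divide the circular arc from $u$ to $w$ into $k\ge2$ equal parts. Applying (3.1) to consecutive division points gives $N(w)\ge\cos^k(\theta/k)N(u)$. Letting $k\to\infty$ and exchanging $u$ and $w$, we see that $N$ is constant on the unit sphere. The converse follows from (i).

(iii) With $A=\mathcal T\mathcal T^*$, we have $N(v)^2=\langle Av,v\rangle$ and
$$\sup_{w\ne0}\frac{\langle v,w\rangle}{N(w)}=\langle A^{-1}v,v\rangle^{1/2}.$$
Combine (3.1) with Lemma 2.2, in which $M/m=\chi^2$. $\square$

The next lemma is an approximate converse of Lemma 3.1. Its point is that the weakly null part of the residual can be made negligible.

**Lemma 3.3.** Let $e_n\rightharpoonup0$ in $H$ with $\|e_n\|\to\delta>0$, and let $Q_0$ be nonempty, bounded, closed and convex. Suppose that $y,v,w\in H$ satisfy
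$$\langle v,w\rangle>\|v\|^2,\qquad\sigma_{Q_0}(v)<\langle v,y\rangle,\qquad\sigma_{Q_0}(w)<\langle w,y\rangle. \tag{3.2}$$
Then for every sufficiently small $t>0$ there is a closed convex set $Q$ with
$$Q_0\subset Q\subset\overline{\mathrm{conv}}\big(Q_0\cup(y+2\delta\mathbb B)\big)$$
such that, along a subsequence,
$$R_Qy=tv,\qquad R_Q(y+e_n)=tw+t^{3/2}e_n. \tag{3.3}$$

*Proof.* Pass to a subsequence with $\|e_n\|^2\ge\frac34\delta^2$ and $\langle e_n,e_m\rangle\le\frac14\delta^2$ for $m\ne n$. Choose $\eta>0$ such that $\langle v,q-y\rangle\le-\eta$ and $\langle w,q-y\rangle\le-\eta$ for all $q\in Q_0$. Let $D=\sup_{q\in Q_0}\|q-y\|$. For $t\in(0,1)$, put $\lambda=t^{3/2}$ and
$$p_0=y-tv,\qquad r_n=tw+\lambda e_n,\qquad p_n=y+e_n-r_n\quad(n\ge1).$$
For $q\in Q_0$ and distinct $m,n\ge1$, direct expansion gives
$$\begin{aligned}
\langle v,q-p_0\rangle&\le-\eta+t\|v\|^2,\\
\langle v,p_n-p_0\rangle&=t\big(\|v\|^2-\langle v,w\rangle\big)+o(1),\\
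\langle r_n,q-p_n\rangle&\le-t\eta+\lambda\delta D+t^2\|w\|^2+o(1),\\
\langle r_n,p_0-p_n\rangle&=t^2\langle w,w-v\rangle-\lambda(1-\lambda)\delta^2+o(1),\\
\langle r_n,p_m-p_n\rangle&\le-\tfrac12\lambda(1-\lambda)\delta^2+o(1).
\end{aligned}$$
Here $o(1)\to0$ as $m,n\to\infty$ with $t$ fixed, uniformly in $q$.

As $t\to0$, we have $t^2=o(\lambda)$ and $\lambda=o(t)$. So for each small $t$ there is $n_0$ such that all five right-hand sides are negative for $m,n\ge n_0$. We may also arrange that $p_0$ and all $p_n$ with $n\ge n_0$ lie in $y+2\delta\mathbb B$.

Let $Q$ be the closed convex hull of $Q_0\cup\{p_0\}\cup\{p_n:n\ge n_0\}$. By (2.1), $P_Qy=p_0$ and $P_Q(y+e_n)=p_n$ for $n\ge n_0$. This is (3.3). $\square$

Two more lemmas are needed for the rigidity theorem. Call a set *flat* if it has the form $\{y:\langle a,y\rangle\in J\}$, where $\|a\|=1$ and $J$ is a nonempty closed interval, possibly a point or all of $\mathbb R$. The projection onto a flat set is weakly sequentially continuous. A closed convex set containing a half-space is flat, because all closed half-spaces containing it have the same outer unit normal.

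**Lemma 3.4.** Let $Q$ be a nonempty closed convex set that is not flat. Then:

(i) $H\setminus Q$ is connected;

(ii) every closed convex set containing $\partial Q$ contains $Q$;

(iii) $Q=K+r\mathbb B$ for some $r\ge0$ and some closed convex $K$ that is neither flat nor of the form $K'+\rho\mathbb B$ with $\rho>0$.

*Proof.* (i) The set $H\setminus Q$ is a union of open half-spaces. Since $Q$ is not flat, two of them have linearly independent normals. These two intersect, and every other half-space meets at least one of them.

(ii) Note that $\partial Q\neq\emptyset$. Suppose that a closed convex set $D\supset\partial Q$ misses a point $z\in Q$. Then some open half-space contains $z$ and is disjoint from $D$. It is connected, meets $Q$ and misses $\partial Q$, so it lies in $Q$. This makes $Q$ flat, a contradiction.

(iii) For $s\ge0$, the set $Q_s=\{c:c+s\mathbb B\subset Q\}$ is closed and convex. Let $\mathcal R$ be the set of $s\ge0$ with $Q=Q_s+s\mathbb B$. Clearly $0\in\mathcal R$.

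Fix $y\notin Q$, and put $x=P_Qy$ and $\nu=R_Qy/\|R_Qy\|$. If $s\in\mathcal R$, then $x\in c+s\mathbb B\subset Q$ for some $c$. Applying (2.1) to $q=c+s\nu$ gives $\langle\nu,x-c\rangle\ge s\ge\|x-c\|$, so $c=x-s\nu$. The balls $x-s\nu+s\mathbb B$ increase with $s$, and their union contains an open half-space. Hence $r=\sup\mathcal R$ is finite.

Take $s_j\in\mathcal R$ with $s_j\to r$. Given $z\in Q$, choose $c_j\in Q_{s_j}$ with $\|z-c_j\|\le s_j$, and pass to a subsequence with $c_j\rightharpoonup c$. Then $\|z-c\|\le r$. For every $b\in\mathbb B$, the point $c+rb$ is the weak limit of $c_j+s_jb\in Q$, so $c\in Q_r$. Thus $r\in\mathcal R$.

Put $K=Q_r$. If $K$ were flat, so would be $Q$. If $K=K'+\rho\mathbb B$, then $r+\rho\in\mathcal R$, which forces $\rho=0$. $\square$

**Lemma 3.5.** For a nonempty closed convex set $K\subset H$, the projection $P_K$ is weakly sequentially continuous if and only if
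$$d_K(z+x_n-x)\to0\quad\text{whenever }z\in K\text{ and }x_n\rightharpoonup x\text{ in }K. \tag{3.4}$$
If $K$ is bounded, this happens if and only if $K$ is compact.

*Proof.* Let $P_K$ be weakly sequentially continuous, and let $z,x_n,x$ be as in (3.4). Then
$$\tfrac12d_K^2(z+x_n-x)=\int_0^1\langle R_K(x_n+t(z-x)),z-x\rangle\,dt .$$
Since $x+t(z-x)\in K$, the integrands tend to zero boundedly. This gives (3.4).

Conversely, assume (3.4). Let $y_n\rightharpoonup y$, and pass to any subsequence along which $x_n=P_Ky_n$ converges weakly, say to $x\in K$. For $z\in K$, there are $z_n\in K$ with $z_n-x_n\to z-x$ in norm. Hence
$$0\ge\langle y_n-x_n,z_n-x_n\rangle\to\langle y-x,z-x\rangle,$$
so $x=P_Ky$. It follows that the whole sequence $P_Ky_n$ converges weakly to $P_Ky$.

Compact sets clearly satisfy (3.4). If $K$ is bounded and not compact, take $x_n\rightharpoonup x$ in $K$ with $\|x_n-x\|\to\delta>0$. Choose $z\in K$ with $\|z\|^2+\delta^2>\sup_{k\in K}\|k\|^2$. Since $\|z+x_n-x\|^2\to\|z\|^2+\delta^2$, condition (3.4) fails. $\square$

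We first fix the operator and let the set vary.

**Theorem 3.1.** If $\mathcal T$ is compact on $C$, then (W) holds for every continuous $S$. Otherwise,
$$\sup_Q\Lambda_C(\mathcal T,P_Q)=\kappa(\mathcal T). \tag{3.5}$$
The supremum may be taken over all nonempty closed convex sets, or only over the bounded ones whose interior meets $\mathcal T(C)$.

Consequently, (W) holds for $S=P_Q$ and every $Q$ in either class if and only if $\mathcal T$ is compact on $C$ or $\mathcal T^*$ is a multiple of an isometry.

*Proof.* If $\mathcal T$ is compact on $C$ and $S$ is continuous, then $x_n\rightharpoonup x$ in $C$ implies $Gx_n\to Gx$. Assume from now on that $\mathcal T$ is not compact on $C$.

**Claim 1.** $\Lambda_C(\mathcal T,P_Q)\le\kappa(\mathcal T)$ for every $Q$.

We may assume that $\kappa(\mathcal T)<\infty$. Let $x_n\rightharpoonup x$ in $C$. Choose a subsequence realizing $\liminf_n\|Gx_n\|$ along which $R_Q\mathcal Tx_n\rightharpoonup w$. By Lemma 3.1 and the weak lower semicontinuity of $N$,
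$$\|Gx\|=N(R_Q\mathcal Tx)\le\kappa(\mathcal T)N(w)\le\kappa(\mathcal T)\liminf_{n\to\infty}\|Gx_n\|.$$

**Claim 2.** If $1\le c<\kappa(\mathcal T)$, then $\Lambda_C(\mathcal T,P_Q)>c$ for some bounded $Q$ whose interior meets $\mathcal T(C)$.

There are $v,w$ with $\langle v,w\rangle\ge\|v\|^2$ and $N(v)>cN(w)$. After enlarging $w$ slightly, we have
$$\langle v,w\rangle>\|v\|^2,\qquad N(v)>cN(w). \tag{3.6}$$
Choose $u_n\rightharpoonup u$ in $C$ such that $\|\mathcal Tu_n-\mathcal Tu\|$ has a positive limit. Then $L=\mathcal T(\mathrm{span}(C-C))$ is infinite-dimensional. By a small perturbation of $v$ and $w$ that preserves (3.6), we may assume that $\langle v,\cdot\rangle$ and $\langle w,\cdot\rangle$ are linearly independent on $L$.

The set $C-C$ is convex and symmetric, so it absorbs its span. Hence there are $c_1,c_2\in C$ with
$$\langle v,\mathcal T(c_1-c_2)\rangle>0,\qquad\langle w,\mathcal T(c_1-c_2)\rangle>0.$$
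Define points of $C$ by
$$x_n=\tfrac12(u_n+c_1),\qquad x=\tfrac12(u+c_1),\qquad z=\tfrac12(u+c_2).$$
Then (3.2) holds for $y=\mathcal Tx$ and a sufficiently small closed ball $Q_0$ centered at $\mathcal Tz$. Apply Lemma 3.3 with $e_n=\mathcal T(x_n-x)$. For the resulting set $Q$,
$$\|Gx\|=tN(v),\qquad\liminf_{n\to\infty}\|Gx_n\|\le tN(w)+t^{3/2}\delta\|\mathcal T\|. \tag{3.7}$$
For small $t$, the claim follows from (3.6).

The two claims give (3.5), and the last assertion follows from Lemma 3.2(ii). $\square$

The counterexamples in Theorem 3.1 are in fact typical.

**Theorem 3.2.** Let $C=E$. Suppose that $\mathcal T$ is not compact and that $\mathcal T^*$ is not a multiple of an isometry. Let $\mathcal Q$ be the space of bounded closed convex subsets of $H$ containing $0$, with the Hausdorff metric. Then the sets $Q$ for which (W) fails with $S=P_Q$ form an open dense subset of $\mathcal Q$.

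*Proof.* Weakly convergent sequences are bounded. By (2.4), a sequence that violates (W) for $Q$ therefore violates it for all sets near $Q$. This proves openness.

For density, fix $Q_0\in\mathcal Q$ and $\varepsilon>0$. We first find $y\in\mathcal T(E)$ and $v,w\in H$ such that
$$d_{Q_0}(y)<\varepsilon,\quad\sigma_{Q_0}(v)<\langle v,y\rangle,\quad\langle v,w\rangle>\|v\|^2,\quad N(w)<N(v). \tag{3.8}$$

***Case 1.*** The range of $\mathcal T$ is dense. Since $\kappa(\mathcal T)>1$, there are $v,w$ satisfying (3.6) with $c=1$. Let $q$ maximize $\langle v,\cdot\rangle$ on $Q_0$. Take $y\in\mathcal T(E)$ sufficiently close to $q+\varepsilon v/(2\|v\|)$.

***Case 2.*** There is $k\ne0$ with $\mathcal T^*k=0$. A ray from $0$ in $\mathcal T(E)$ leaves $Q_0$, so there is $y\in\mathcal T(E)$ with $0<d_{Q_0}(y)<\varepsilon$. The set of $v$ with $\sigma_{Q_0}(v)<\langle v,y\rangle$ is open and nonempty. It thus contains a vector $v$ lying in neither of the proper closed subspaces $\ker\mathcal T^*$ and $k^\perp$. Take for $w$ a multiple of $k$ with $\langle v,w\rangle>\|v\|^2$. Then $N(w)=0<N(v)$.

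In both cases, replace $w$ by $v+\theta(w-v)$ with a small $\theta>0$. This preserves (3.8), by convexity of $N$, and also ensures that $\sigma_{Q_0}(w)<\langle w,y\rangle$.

Write $y=\mathcal Tx$. Since $\mathcal T$ is not compact, there is a sequence $x_n\rightharpoonup x$ such that $e_n=\mathcal T(x_n-x)$ satisfies $\|e_n\|\to\delta\in(0,\varepsilon)$. Lemma 3.3 gives a set $Q$ with $Q_0\subset Q\subset Q_0+3\varepsilon\mathbb B$ for which (3.7) holds. For small $t$, this set violates (W). $\square$

We now fix the set and let the operator vary.

**Theorem 3.3.** For a nonempty closed convex set $Q\subset H$, the following are equivalent.

(a) Condition (W) holds with $S=P_Q$ for every choice of $E$, $C$ and $\mathcal T$.

(b) The defects $\Lambda_H(\mathcal T,P_Q)$ are bounded as $\mathcal T$ ranges over the invertible operators on $H$.

(c) If $y_n\rightharpoonup y\notin Q$ and $R_Qy_n\rightharpoonup w$, then $w$ is a multiple of $R_Qy$.

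(d) $Q=K+r\mathbb B$, where $r\ge0$ and $K$ is a closed convex set whose projection is weakly sequentially continuous.

If $Q$ is bounded, these conditions hold if and only if $Q=K+r\mathbb B$ with $r\geq0$ and $K$ compact and convex.

The proof uses two ideas from elsewhere. Limits of translates along a weakly null sequence are the "types" of Krivine and Maurey [7], and Claim 3 below is an analogue, for distance functions, of Kalton's property (M) [6]. The link between inner rolling balls and ball summands is classical in finite dimensions [11, Section 3.2].

*Proof.* The last assertion follows from (d) and Lemma 3.5, and (a)$\Rightarrow$(b) is trivial.

For (d)$\Rightarrow$(a), let $x_n\rightharpoonup x$. We may assume that $\mathcal Tx\notin K$, so that $\mathcal Tx_n\notin K$ for large $n$. By (2.3),
$$\|Gx_n\|=\Big(1-\frac r{d_K(\mathcal Tx_n)}\Big)_+N(R_K\mathcal Tx_n).$$
Both factors are nonnegative, and the lower limit of each is at least its value at $x$. This gives (W).

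The remaining implications are proved in four claims. Note that, by Lemma 3.1, the multiple in (c) is automatically at least $1$.

**Claim 1.** Condition (b) implies (c).

Suppose that (c) fails for $y_n$, $y$ and $w$, and put $v=R_Qy$. Then $v$ and $w$ are linearly independent. Choose a unit vector $a$ with $\langle a,w\rangle=0<\langle a,v\rangle$. For $s\ge1$, the operator
$$\mathcal T_su=u+(s-1)\langle a,u\rangle a$$
is self-adjoint and invertible, and $\|\mathcal T_su\|^2=\|u\|^2+(s^2-1)\langle a,u\rangle^2$.

Put $x_n=\mathcal T_s^{-1}y_n$ and $x=\mathcal T_s^{-1}y$. Since $\langle a,R_Qy_n\rangle\to0$, we obtain
$$\|Gx\|\ge s\langle a,v\rangle,\qquad\limsup_{n\to\infty}\|Gx_n\|\le M:=\sup_n\|R_Qy_n\|.$$
Therefore
$$\Lambda_H(\mathcal T_s,P_Q)\ge s\langle a,v\rangle/M\quad\forall s\ge1, \tag{3.9}$$
and (b) fails.

From now on we assume (c) and prove (d). Flat sets satisfy (d) with $r=0$. So let $Q$ be nonflat, and write $Q=K+r\mathbb B$ as in Lemma 3.4(iii).

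**Claim 2.** The set $K$ also satisfies (c).

Let $y_n\rightharpoonup y\notin K$ and $R_Ky_n\rightharpoonup w$, and put $v=R_Ky$. By Lemma 3.1, $y-w\in K$ and $\langle v,w\rangle\ge\|v\|^2>0$. Passing to a subsequence, assume that $\|R_Ky_n\|\to m$. Then $m\ge\|w\|\ge\|v\|$.

Fix $t>0$ with $(1+t)\|v\|>r$, and put
$$y_n'=y_n+tR_Ky_n,\qquad y'=y+tw.$$
Then $y_n'\rightharpoonup y'$ and $R_Ky_n'=(1+t)R_Ky_n$. By (2.1),
$$d_K(y')\ge\frac{\langle v,y'-P_Ky\rangle}{\|v\|}\ge(1+t)\|v\|>r,$$
so $y'\notin Q$. By (2.3), $R_Qy_n'\rightharpoonup(1+t-r/m)w$, and the coefficient is positive. Condition (c) for $Q$, together with (2.3), now gives $R_Ky'=\beta w$ for some $\beta>0$.

Put $x=P_Ky'=y+(t-\beta)w$. If $\beta\le t$, then $y$ lies on the segment joining the points $y-w$ and $x$ of $K$, which is impossible. So $\beta>t$, and $y=x+(\beta-t)w$ lies on the ray from $x$ through $y'$. Hence $P_Ky=x$ and $v=(\beta-t)w$, as required.

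Next, fix a sequence $e_n\rightharpoonup0$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Define
$$\varphi(y)=\lim_{\mathcal U}\tfrac12d_K^2(y+e_n),\qquad V(y)=\text{weak-}\lim_{\mathcal U}R_K(y+e_n).$$
The mapping $V$ is nonexpansive. Passing to the limit in (2.2) gives
$$0\le\varphi(z)-\varphi(y)-\langle V(y),z-y\rangle\le\tfrac12\|z-y\|^2. \tag{3.10}$$
Thus $\varphi$ is convex and continuously differentiable, with gradient $V$. Outside $K$, let $\nu=R_K/d_K$, which is the gradient of $d_K$.

**Claim 3.** There is a function $h\in C^1[0,\infty)$, with $h'$ being $1$-Lipschitz and $h'(t)\ge t$, such that
$$\varphi=h\circ d_K\quad\text{and}\quad V=h'(d_K)\,\nu\quad\text{on }H\setminus K. \tag{3.11}$$

For each $y$, the bounded sequence $R_K(y+e_n)$ lies in a separable closed subspace, whose bounded sets are weakly metrizable. So $V(y)$ is the weak limit of a subsequence. By Claim 2 and Lemma 3.1,
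$$V(y)=\mu(y)\nu(y)\quad\text{with }\mu(y)\ge d_K(y)\qquad\forall y\notin K. \tag{3.12}$$

Take two points at the same distance $t>0$ from $K$. By Lemma 3.4(i), they can be joined by a polygonal path $\gamma$ in the open set $H\setminus K$. Since $d_K$ is bounded away from zero along $\gamma$, the path
$$\tilde\gamma=P_K\gamma+t\,\nu(\gamma)$$
is Lipschitz. It has the same endpoints as $\gamma$, and $d_K(\tilde\gamma)\equiv t$.

A Lipschitz path in a Hilbert space is differentiable almost everywhere, so $\langle\nu(\tilde\gamma),\tilde\gamma'\rangle=0$ almost everywhere. By (3.12), the Lipschitz function $\varphi\circ\tilde\gamma$ has zero derivative almost everywhere, and is therefore constant. Hence $\varphi$ is constant on $\{d_K=t\}$.

Fix $y_0\notin K$ and put $h(t)=\varphi(P_Ky_0+t\nu(y_0))$ for $t\ge0$. Then $\varphi=h\circ d_K$ outside $K$, and differentiation gives the second identity in (3.11). The function $h'$ is $1$-Lipschitz because $V$ is. The inequality $h'(t)\ge t$ follows from (3.12).

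**Claim 4.** $V=R_K$ on $H$.

Put $\rho=h'(0)\ge0$. By Claim 3, $\varphi>h(0)$ outside $K$. By continuity, every $x\in\partial K$ satisfies $\varphi(x)=h(0)$ and $\|V(x)\|=\rho$. For such a point $x$, put $c=x-V(x)$. Then (3.10) gives
$$\varphi(z)\le h(0)+\tfrac12\|z-c\|^2-\tfrac12\rho^2\quad\forall z\in H.$$
Hence $x\in c+\rho\mathbb B\subset K$.

It follows that the closed convex set $\{c:c+\rho\mathbb B\subset K\}+\rho\mathbb B$ contains $\partial K$. It is contained in $K$, so it equals $K$ by Lemma 3.4(ii). Our choice of $K$ now forces $\rho=0$.

Consequently $t\le h'(t)\le h'(0)+t=t$, and (3.11) shows that $V=R_K$ outside $K$. The zero set of $V$ is the set of minimizers of $\varphi$, so it is closed and convex. It contains $\partial K$, and hence contains $K$ by Lemma 3.4(ii). This proves the claim.

Since $\{e_n\}$ and $\mathcal U$ were arbitrary, $R_K(y+e_n)\rightharpoonup R_Ky$ for every $y$ and every weakly null sequence $\{e_n\}$. Thus (d) holds. $\square$

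Theorem 3.3 has a quantitative form. Consider the largest defect of a fixed $P_Q$ over the invertible operators on $H$ with condition number at most $s$. It is either identically $1$ or of exact order $s$ as $s\to\infty$. Indeed, $\chi(\mathcal T_s)=s$, so (3.9) gives the lower bound in the second case. Theorem 3.1 and Lemma 3.2 give the upper bound.

For more general mappings $S$, even the isometric alternative in Theorem 3.1 disappears.

**Corollary 3.1.** Condition (W) holds for every firmly nonexpansive $S$ with $\mathrm{Fix}(S)\cap\mathcal T(C)\ne\emptyset$ if and only if $\mathcal T$ is compact on $C$. Otherwise the defects of these mappings are unbounded.

*Proof.* Sufficiency is contained in Theorem 3.1. Suppose that $\mathcal T$ is not compact on $C$, and let $\iota:H\to H\oplus\mathbb R$ be the inclusion. The operator $\iota\mathcal T$ is neither compact on $C$ nor onto, so $\kappa(\iota\mathcal T)=\infty$ by Lemma 3.2(i).

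Given $c\ge1$, Theorem 3.1 provides a closed convex set $Q\subset H\oplus\mathbb R$ that meets $\iota\mathcal T(C)$ and satisfies $\Lambda_C(\iota\mathcal T,P_Q)>c$. The mapping $S=\iota^*P_Q\iota$ is firmly nonexpansive and fixes every point of $\iota^{-1}(Q)$. Finally, $\mathcal T^*(I-S)\mathcal T=(\iota\mathcal T)^*R_Q\,\iota\mathcal T$, so $\Lambda_C(\mathcal T,S)>c$. $\square$

**Remark 3.1.** In [3], condition (W) for $G$ is used in Lemma 3.3 to pass from
$$x_n\rightharpoonup x\in C,\qquad\liminf_{n\to\infty}\langle Gx_n,z-x_n\rangle\ge0\quad\forall z\in C$$
to $x\in\mathrm{VI}(C,G)$. This step can instead be made by the usual argument for split problems (compare [8]).

Let $S$ be demimetric with $I-S$ demiclosed at zero, and take $z\in C$ with $\mathcal Tz\in\mathrm{Fix}(S)$, as conditions (C1) and (C5) of [3] allow. Then (2.5) gives $(I-S)\mathcal Tx_n\to0$. Hence $\mathcal Tx\in\mathrm{Fix}(S)$ and $Gx=0$. The restrictions found above thus come from treating $G$ as a general pseudomonotone operator, and this step does not need them.

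## 4. Examples

In this section $C=E$.

**Example 4.1 (The domain space).** Let $p>2$. By Pitt's theorem [9], every bounded operator from $\ell^p$ to a Hilbert space is compact. So for $E=\ell^p$, condition (W) holds for all $\mathcal T$ and all continuous $S$.

Now let $E=L^p(0,1)$, $H=\ell^2$ and $1/p+1/q=1$, and consider
$$\mathcal Tx=\Big(\int_0^1xg_k\Big)_{k\ge1}.$$
If the $g_k$ are independent standard Gaussian variables, then $N(v)=\|g_1\|_q\|v\|$. Thus (W) holds for every projection, although $\mathcal T$ is not compact.

If the $g_k$ are the Rademacher functions, $\mathcal T$ is again noncompact, since it maps $g_k$ to the $k$th unit vector. This time $N$ takes the different values $1$ and $2^{1/2-1/q}$ at $(1,0,\dots)$ and $2^{-1/2}(1,1,0,\dots)$. By Theorem 3.2, (W) fails on an open dense subset of $\mathcal Q$.

**Example 4.2 (Balls and ellipsoids).** By Theorem 3.3, balls, half-spaces and closed affine subspaces satisfy (W) with every operator. Test problems with such a set $Q$ therefore cannot reveal the restriction.

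Let $H$ be infinite-dimensional, let $A$ be bounded, self-adjoint and positive semidefinite, and let $Q=A(\mathbb B)$. Then (W) holds for every $E$ and $\mathcal T$ if and only if $A$ is compact or a multiple of the identity.

Only necessity needs proof. Suppose that $Q=K+r\mathbb B$ with $K$ compact. If $r=0$, then $A$ is compact, so let $r>0$. The function $\sigma_K(v)=\|Av\|-r\|v\|$ is weakly sequentially continuous. For an orthonormal sequence $\{e_n\}$, this gives $\|Ae_n\|\to r$. Evaluating along $v+te_n$, we obtain
$$\sigma_K(v)=\sqrt{\|Av\|^2+r^2t^2}-r\sqrt{\|v\|^2+t^2}\quad\forall t>0.$$
Letting $t\to\infty$ shows that $\sigma_K=0$, so $A=rI$. In particular, stretching a single axis of the ball destroys the property.

**Example 4.3 (A pointwise constraint).** Let $H=L^2(0,1)$ and $Q=\{y:y\le0\text{ a.e.}\}$, so that $R_Qy=y^+$. If $\mathcal T$ is onto, then (W) holds if and only if
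$$0\le v\le w\quad\Longrightarrow\quad N(v)\le N(w). \tag{4.1}$$

Indeed, if $y_n\rightharpoonup y$ and $y_n^+\rightharpoonup w$, then $w\ge y^+$. So (4.1) implies (W), as in Claim 1 of Theorem 3.1.

Conversely, let $0\le v\le w$ and $\varepsilon\in(0,1)$. Let $A_n$ be the set of $s\in(0,1)$ for which $ns$ has fractional part less than $\varepsilon$. Then $\mathbf 1_{A_n}\to\varepsilon$ in the weak* topology of $L^\infty$. The functions
$$y_n=w\,\mathbf 1_{(0,1)\setminus A_n}-\frac{1-\varepsilon}{\varepsilon}(w-v)\mathbf 1_{A_n}$$
satisfy $y_n\rightharpoonup(1-\varepsilon)v$ and $\|y_n^+-w\|\to\sqrt\varepsilon\,\|w\|$. By the open mapping theorem and reflexivity, a subsequence of $\{y_n\}$ is the image under $\mathcal T$ of a weakly convergent sequence. Hence (W) gives
$$(1-\varepsilon)N(v)\le N(w)+\sqrt\varepsilon\,\|\mathcal T\|\|w\|.$$
Letting $\varepsilon\to0$ proves (4.1).

If $E$ is a Hilbert space, then $N(v+u)^2-N(v)^2=2\langle\mathcal T\mathcal T^*v,u\rangle+N(u)^2$. So (4.1) says precisely that $\mathcal T\mathcal T^*$ preserves nonnegative functions. For instance, let $E=H$ and
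$$\mathcal Tx=x+\beta\int_0^1x,\qquad\beta>-1.$$
Then $\mathcal T\mathcal T^*x=x+\beta(2+\beta)\int_0^1x$, and (W) holds if and only if $\beta\ge0$. An arbitrarily small rank-one perturbation of the identity can therefore destroy condition (C3) of [3].

## 5. Conclusions

For a solvable split feasibility problem, the assumptions of [3] on the split residual reduce to (W). We have identified the operators for which (W) holds with all sets, together with the exact worst-case defect of every other operator. We have also identified the sets for which it holds with all operators. They are the parallel bodies of the sets described by (3.4), and in the bounded case they are the parallel bodies of compact convex sets.

Two questions are left open. The first is to find a geometric criterion for an individual pair $(\mathcal T,Q)$, extending (4.1). The second is to describe the nonexpansive mappings $S$, beyond projections, that satisfy (W) with every operator.
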